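# CONSTRAINT NONDEGENERACY AND NEWTON'S METHOD FOR THE NEAREST EUCLIDEAN DISTANCE MATRIX PROBLEM WITH FIXED DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic convergence of the semismooth Newton method for the nearest Euclidean distance matrix problem rests on constraint nondegeneracy, which can fail once some distances are fixed. Qi raised the question of which fixed distances preserve it. We prove that deciding whether it holds at every feasible point is ∀ℝ-complete. This is so even under Slater's condition, for polynomially bounded integer data, and for patterns obtained from a chordal graph by adding one edge. We then prove that a small random perturbation removes the difficulty. For any feasible system of linear equality constraints, after scaling, add a constant σ and smaller uniform noise to all squared distances, including the fixed ones. With probability at least 1 − δ, the condition number of the Newton matrix at the solution and the reciprocal of the radius of quadratic convergence are polynomial in n, 1/σ, and 1/δ. A safeguarded Newton method then solves the perturbed problem to accuracy ε in poly(n, 1/σ, 1/δ) + log₂log₂(1/ε) iterations.

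**Key words.** Euclidean distance matrix, constraint nondegeneracy, semismooth Newton method, existential theory of the reals, smoothed analysis

**AMS subject classifications.** 90C22, 49M15, 52C25, 68Q17

## 1. Introduction.

In molecular conformation and network localization, some distances are known accurately and the others only roughly. It is then natural to look for the Euclidean distance matrix (EDM) that keeps the former and is nearest to the latter. This paper studies what such constraints do to Newton's method.

Let $\mathcal S^n$, $n\ge2$, be the space of symmetric matrices with the trace inner product and the Frobenius norm $\|\cdot\|$. Let $\mathcal S^n_h$ be the subspace of matrices with zero diagonal. Write $e$ for the vector of ones, and put
$$J:=I-ee^T/n,\qquad \mathcal K:=\{X\in\mathcal S^n: JXJ\preceq0\}.$$
By Schoenberg's theorem, $X\in\mathcal S^n_h\cap\mathcal K$ if and only if $X_{ij}=\|p_i-p_j\|^2$ for some points $p_1,\dots,p_n$. We call these points a *realization*. Their dimension is not restricted.

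A *pattern* $\mathcal B$ is a graph on $\{1,\dots,n\}$. Let $\mathcal V$ be the space of symmetric matrices supported on its edges and the diagonal, and let $\mathcal P$ be the orthogonal projection onto $\mathcal V$. Given $D\in\mathcal S^n_h$, our problem is
$$\min\ \tfrac12\|X-D\|^2\quad\text{s.t.}\quad \mathcal P(X)=\mathcal P(D),\quad X\in\mathcal K.\tag{1}$$
Its feasible set depends only on $\mathcal B$ and on the fixed squared distances $d:=(D_{ij})_{ij\in\mathcal B}$. The dual problem is to minimize over $y\in\mathcal V$ the convex function
$$\theta(y):=\max_{X\in\mathcal K}\Big\{\langle y,X-D\rangle-\tfrac12\|X-D\|^2\Big\}.\tag{2}$$
The maximum is attained at $\Pi(D+y)$, where $\Pi$ is the projection onto $\mathcal K$. The gradient
$$F(y):=\nabla\theta(y)=\mathcal P\big(\Pi(D+y)-D\big)$$
is 1-Lipschitz. If $F(y)=0$, then $\Pi(D+y)$ solves (1). The semismooth Newton method is
$$y^{k+1}=y^k-V_k^{-1}F(y^k),\qquad V_k\in\partial F(y^k),\tag{3}$$
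where $\partial F$ is Clarke's generalized Jacobian.

Qi [12] introduced this method, working with the cone $-\mathcal K$. He proved that it converges quadratically when $\mathcal B$ has no edges, by showing that every feasible point is then constraint nondegenerate. He also ran it with fixed distances. He warned that too many of them might destroy nondegeneracy and the quadratic rate, and he left open which constraints are safe [12, sect. 5].

Several related facts are known. Nondegeneracy was established for positive semidefinite completions on chordal graphs with positive definite cliques in [11], and for a single source localization model in [16]. Its link with stress matrices is developed in [9]. The papers [19, 21] study the singularity degree, which measures the failure of Slater's condition. The degeneracy considered here can occur when that condition holds. Finally, nondegeneracy and strict complementarity at the solution are generic properties [2, 6]. Those genericity theorems give no bound on the Newton matrix or on the region of fast convergence.

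Call $(\mathcal B,d)$ *nondegenerate* if it is feasible and constraint nondegeneracy holds at every feasible point. Under Slater's condition, this is exactly what makes the Newton matrices at the solution nonsingular for every choice of the remaining entries of $D$. We have two main results.

(i) *Recognizing nondegenerate constraints is ∀ℝ-complete* (Theorem 4.1). Here ∃ℝ is the class of problems reducible in polynomial time to the solvability of polynomial equations over the reals, and ∀ℝ ⊇ coNP is the class of their complements. The result holds under Slater's condition and for patterns that become chordal when one edge is deleted. Hence there is no polynomial-time test unless P = NP. Degeneracy does not even have short, efficiently checkable certificates unless NP = ∃ℝ.

(ii) *For every feasible system of constraints, a small random perturbation of the data gives quadratic convergence with polynomial constants, with high probability* (Theorem 5.2). The number of constraints is irrelevant, and the unperturbed problem may violate Slater's condition. The theorem covers arbitrary linear equations on $X$. Its main tool is a volume-expanding map of the data space that pushes all eigenvalues away from zero.

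The paper is organized as follows. Section 2 relates nondegeneracy to self-stresses and to the Newton matrix. Section 3 treats two cases with an explicit answer, namely chordal patterns and generic points in a fixed dimension. Sections 4 and 5 prove (i) and (ii), and section 6 discusses their limits.

## 2. Preliminaries.

This section collects the formulae for $\Pi$ and the characterization of nondegeneracy used later.

### 2.1. The projection and its derivative.

Let $W_+$ denote the positive semidefinite part of $W$, and let $\|\cdot\|_2$ denote the operator norm. The polar cone of $\mathcal K$ is $\{Z\succeq0: Ze=0\}$, and [7]
$$\Pi(Y)=Y-(JYJ)_+.\tag{4}$$
Let $\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues of $JYJ$ on $e^\perp$, with orthonormal eigenvectors $v_1,\dots,v_{n-1}$. Put $v_n:=e/\sqrt n$ and
$$\operatorname{gap}(Y):=\min_{i<n}|\lambda_i|.$$
Where $\operatorname{gap}(Y)>0$, the map $\Pi$ is analytic. The divided difference formula for matrix functions gives
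$$\langle H,\Pi'(Y)H\rangle=\sum_{i,j=1}^n w_{ij}(v_i^THv_j)^2,\qquad w_{ij}=\frac{\lambda_i^-+\lambda_j^-}{|\lambda_i|+|\lambda_j|}\quad(i,j<n),\tag{5}$$
where $\lambda^-:=\max\{-\lambda,0\}$ and $w_{in}=w_{ni}=1$. Thus $\Pi'(Y)$ is diagonal in the orthonormal basis obtained by normalizing the matrices $v_iv_j^T+v_jv_i^T$, $i\le j$. At such a point $Y=D+y$, the Newton matrix is
$$V(Y):=\mathcal P\,\Pi'(Y)|_{\mathcal V},\qquad 0\preceq V(Y)\preceq I.$$

### 2.2. Nondegeneracy and self-stresses.

A feasible $X$ is *constraint nondegenerate* if $\mathcal P(\operatorname{lin}\mathcal T_{\mathcal K}(X))=\mathcal V$, where $\operatorname{lin}\mathcal T_{\mathcal K}(X)$ is the largest subspace in the tangent cone. *Slater's condition* says that some feasible matrix is interior to $\mathcal K$. Equivalently, some realization is affinely independent. In that case $\theta$ is coercive and has a minimizer.

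A *self-stress* of $X$ is a matrix $\Omega\in\mathcal V$ with $\Omega e=0$ and $\Omega JXJ=0$. In terms of a realization and the weights $\omega_{ij}=-\Omega_{ij}$, this is the equilibrium condition
$$\sum_{j:\,ij\in\mathcal B}\omega_{ij}(p_i-p_j)=0,\qquad i=1,\dots,n.\tag{6}$$
The next lemma is standard; compare [2, 9].

**Lemma 2.1.** *Let $X$ be feasible. Then $X$ is constraint nondegenerate if and only if it has no nonzero self-stress. If $X$ has no nonzero positive semidefinite self-stress, then Slater's condition holds.*

*Proof.* The normal cone at $X$ is $\{Z\succeq0: Ze=0,\ ZJXJ=0\}$. Its span is the orthogonal complement of $\operatorname{lin}\mathcal T_{\mathcal K}(X)$, and is obtained by dropping the condition $Z\succeq0$. Nondegeneracy says that this span meets $\mathcal V$ only at zero.

If Slater's condition fails, some $\Omega\ne0$ separates $X+\mathcal V^\perp$ from $\mathcal K$. It lies in $\mathcal V$ and in the normal cone at $X$, so it is a positive semidefinite self-stress. □

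**Proposition 2.2.** *Assume Slater's condition.*

(a) *If the solution of* (1) *is constraint nondegenerate, then $\theta$ has a unique minimizer $y^\ast$, every element of $\partial F(y^\ast)$ is positive definite, and* (3) *converges quadratically from all points near $y^\ast$.*

(b) *If some feasible $X$ is degenerate, then the entries of $D$ outside $\mathcal B$ can be chosen so that $\theta$ has a segment of minimizers on which the Newton matrix is singular.*

*Proof.* (a) Put $\Gamma(Y):=-J\Pi(Y)J\succeq0$. When $\operatorname{gap}(Y)>0$, formula (5) gives
$$\langle H,\Pi'(Y)H\rangle\ge q_Y(H):=\|H-JHJ\|^2+\frac{\|JH\,\Gamma(Y)^{1/2}\|^2}{1+\|Y\|}.$$
The form $q_Y$ is defined and continuous for all $Y$. Its zeros in $\mathcal V$ are the self-stresses of $\Pi(Y)$.

Let $y^\ast$ be a minimizer. By Lemma 2.1 there is $c>0$ such that $q_Y(H)\ge c\|H\|^2$ for all $H\in\mathcal V$ and all $Y$ in a ball around $D+y^\ast$. A segment that starts at a point of positive gap contains only finitely many points of zero gap. Integrating along such segments, and then using continuity, we obtain
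$$\langle H,\Pi(Y+H)-\Pi(Y)\rangle\ge c\|H\|^2$$
whenever $H\in\mathcal V$ and $Y,Y+H$ lie in the ball. So $F$ is strongly monotone near $y^\ast$, which proves the first two claims. Since $F$ is strongly semismooth by (4) and [18], the third follows from [13, Thm. 3.2].

(b) Let $\Omega\neq0$ be a self-stress of $X$, and let $Z$ be the orthogonal projector onto $e^\perp\cap\ker JXJ$. Put $D:=X+Z-\mathcal P(Z)$ and $y_t:=\mathcal P(Z)+t\Omega$. For small $|t|$, the matrix $D+y_t=X+Z+t\Omega$ has positive gap, and its projection is $X$ by (4). Hence $F(y_t)=0$ and $F'(y_t)\Omega=0$. □

## 3. Two cases with an explicit answer.

We first ask when the pattern alone guarantees nondegeneracy. The sufficiency below is the EDM counterpart of [11].

**Proposition 3.1.** *The pair $(\mathcal B,d)$ is nondegenerate for every $d$ satisfying Slater's condition if and only if $\mathcal B$ is chordal.*

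*Proof.* Under Slater's condition, every clique is affinely independent in every realization. Suppose that $\mathcal B$ is chordal and that some realization has a nonzero self-stress. The vertices incident to edges of nonzero weight induce a chordal graph. One of them therefore has a clique as its neighborhood in that graph. At this vertex, (6) forces all weights to vanish, a contradiction.

Conversely, let $1,\dots,k$ be a chordless cycle with $k\ge4$. Place its vertices on the first coordinate axis at the positions $0,2,1,3,4,\dots,k-1$. Place every other vertex at its own new coordinate unit vector, and let $d$ be the resulting data.

The new coordinates force the rows of a self-stress to vanish outside the cycle. So the self-stresses are the multiples of $\omega_{i,i+1}=1/(p_{i+1}-p_i)$, with indices modulo $k$. At least two of these weights are positive and two are negative. The form $\sum_i\omega_{i,i+1}(x_{i+1}-x_i)^2$ is therefore indefinite, because the differences can be supported on any two edges. By Lemma 2.1, Slater's condition holds and this realization is degenerate. □

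Next let the fixed distances come from generic points in $\mathbb R^r$. A pattern is *$r$-independent* if almost every configuration in $\mathbb R^r$ has no nonzero self-stress. Otherwise every configuration in $\mathbb R^r$ has one. The following argument adapts an idea of Connelly [5] to realizations of unequal dimensions; see also [21, sect. 4].

**Proposition 3.2.** *Fix $\mathcal B$ and $r$. For almost every $p\in(\mathbb R^r)^n$, the data $d_{ij}=\|p_i-p_j\|^2$ give a nondegenerate pair $(\mathcal B,d)$ if and only if $\mathcal B$ is $r$-independent.*

*Proof.* Let $f$ map a configuration to its squared edge lengths. The self-stresses of a configuration $q$ form the orthogonal complement of the range of $f'(q)$. It suffices to show that, for almost every $p$, every self-stress of every $q\in(\mathbb R^n)^n$ with $f(q)=f(p)$ is a self-stress of $p$.

The set of $p$ for which this fails is semialgebraic. Suppose that it has positive measure. By semialgebraic choice and cell decomposition [20, Chaps. 6–7], an offending $q$ can be chosen as a $C^1$ function of $p$ on some open set. Differentiating $f(q(p))=f(p)$ gives $\operatorname{range}f'(p)\subseteq\operatorname{range}f'(q(p))$. Taking orthogonal complements contradicts the choice of $q(p)$. □

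For $r=2$, independence is Laman's counting condition [8]. For $r=3$, a deterministic polynomial-time test is given in the recent preprint [22].

## 4. The complexity of nondegeneracy.

One edge beyond the chordal case, the question is already as hard as it can be.

**Theorem 4.1.** *Deciding whether a pair $(\mathcal B,d)$ with rational data has no degenerate feasible point is ∀ℝ-complete. It remains so on instances with all of the following properties:*

(a) *Slater's condition holds;*

(b) *deleting one edge makes $\mathcal B$ chordal;*

(c) *the $d_{ij}$ are positive integers of magnitude $O(n^8)$.*

Saxe's reduction from Partition [14] already suggests weak coNP-hardness, since a cycle with positive edge lengths is stressed exactly when it is collinear. The completeness results for planar linkages in [15] use the restriction on the dimension. No such restriction is available here, and Slater's condition rules out gadgets that force affine dependencies. In our construction, it is the self-stress that forces certain vectors into a common plane.

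### 4.1. Self-stresses on a ring of cliques.

We use patterns in which one vertex is adjacent to all the others. Place that vertex at the origin and regard the other points as vectors. Fixing distances then amounts to fixing all norms, together with the inner products along the remaining edges.

Let $P$ have these vectors as its columns. Deleting the row and column of the origin identifies the self-stresses with the symmetric matrices $\Omega$ that are supported on the remaining edges and the diagonal and satisfy $\Omega P^T=0$.

A *ring* is such a pattern in which the vectors are divided into at least four cyclically ordered layers. Two vectors are adjacent when they lie in the same layer or in consecutive layers. Let $P_t$ be the matrix of layer $t$.

**Lemma 4.2.** *Suppose that some layer of a ring is a single vector and that every $[P_t,\ P_{t+1}]$ has full column rank. Then a nonzero self-stress exists if and only if some two-dimensional subspace contains a nonzero vector from the range of each $P_t$.*

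*Proof.* Let $\Omega\ne0$ be a self-stress, and put $T_t:=P_t\Omega_{t,t+1}P_{t+1}^T$. Multiplying block row $t$ of $\Omega P^T=0$ by $P_t$ gives
$$T_{t-1}^T+P_t\Omega_{tt}P_t^T+T_t=0.$$
Taking skew-symmetric parts shows that
$$\Lambda:=T_t-T_t^T=[P_t,\ P_{t+1}]\begin{bmatrix}0&\Omega_{t,t+1}\\-\Omega_{t,t+1}^T&0\end{bmatrix}[P_t,\ P_{t+1}]^T$$
does not depend on $t$. Its rank is $2\operatorname{rank}\Omega_{t,t+1}$.

If $\Lambda=0$, all off-diagonal blocks of $\Omega$ vanish, and then so do the diagonal blocks. Hence $\Lambda\ne0$, and the layer with one vector shows that $\Lambda$ has rank two. For every $t$, its range contains the nonzero range of $P_t\Omega_{t,t+1}$.

Conversely, let the nonzero vectors $x_t=P_tu_t$ lie in a plane. Consecutive ones are independent, so we may put $\alpha_t:=1/\det(x_t,x_{t+1})$, with the determinant taken in that plane. Then $\det(x_t,\ \alpha_{t-1}x_{t-1}+\alpha_tx_{t+1})=0$. Hence $\alpha_{t-1}x_{t-1}+\alpha_tx_{t+1}=\beta_tx_t$ for some $\beta_t$. The blocks $\Omega_{t,t+1}=\alpha_tu_tu_{t+1}^T$ and $\Omega_{tt}=-\beta_tu_tu_t^T$ define a nonzero self-stress. □

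The lemma is analogous to the description of the critical positions of a hinged chain by a line meeting all its hinges [3].

### 4.2. The construction.

We reduce from the following problem. Given integer matrices $A_1,\dots,A_m\in\mathcal S^k$, decide whether
$$\text{there is }u\in\mathbb R^k\text{ with }\|u\|=1\text{ and }u^TA_tu=0\text{ for }t=1,\dots,m.\tag{7}$$

This problem is ∃ℝ-hard even when $2\|A_t\|_2\le h$ for an absolute integer constant $h$. Indeed, it is ∃ℝ-complete to decide whether equations of the forms $x_i=1$, $x_i+x_j=x_l$, and $x_ix_j=1$ have a solution with all variables in $[1/2,2]$ [1]. Replace them by
$$x_0(x_i-x_0)=0,\qquad x_0(x_i+x_j-x_l)=0,\qquad x_ix_j=x_0^2,$$
and add $(2x_i-x_0)(2x_0-x_i)=z_i^2$ for each $i$. The added equations force $x_0\ne0$ in every nonzero solution, and they express the bounds when $x_0=1$. Each form has at most four variables and bounded coefficients. Doubling the forms makes their matrices integral.

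Put $G_0:=I$ and $G_t:=I+A_t/h$, so that $G_t\succeq I/2$. Let $M:=100m^4$, and define the planar vectors
$$z_t:=(M-t^2,\ \sqrt{2M}\,t),\qquad t=0,\dots,m.$$
Their inner products are the integers $\langle z_s,z_t\rangle=M^2-M(s-t)^2+s^2t^2$. Write
$$\nu_t:=\|z_t\|^2,\quad c_t:=\langle z_{t-1},z_t\rangle,\quad \mu_t^-:=\nu_{t-1}-c_t,\quad \mu_t^+:=\nu_t-c_t.$$
Then $M^2\le\nu_t\le\sqrt2M^2$, $c_t>4$, and $0<\mu_t^\pm<2M$.

Let $\gamma_t$ be the angle between $z_{t-1}$ and $z_t$. Since $\det(z_{t-1},z_t)=\sqrt{2M}\,(M+t(t-1))$, the vectors turn in one direction, and
$$M^{-1/2}\le\sin\gamma_t\le\gamma_t\le3M^{-1/2}.\tag{8}$$
The angle between $z_0$ and $z_m$ is $\gamma:=\sum_t\gamma_t$.

Our ring has the layers
$$a,\ S_0,\ Q_1,\ S_1,\ \dots,\ Q_m,\ S_m,\ b.$$
Here $a$ and $b$ are single vectors, each $S_t$ has $k$ columns, and $Q_t=[Q_t^-,Q_t^0,Q_t^+]$ has $3k$ columns. We prescribe
$$\begin{aligned}
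S_t^TS_t&=\nu_tG_t,& Q_t^TQ_t&=\operatorname{Diag}(\mu_t^-G_{t-1},\ I,\ \mu_t^+G_t),\\
S_{t-1}^TQ_t&=[\mu_t^-G_{t-1},\ I,\ 0],& S_t^TQ_t&=[0,\ I,\ \mu_t^+G_t],
\end{aligned}\tag{9}$$
and
$$S_0^Ta=S_m^Tb=0,\qquad \|a\|^2=\nu_0,\qquad\|b\|^2=\nu_m,\qquad\langle a,b\rangle=\langle z_0,z_m\rangle.\tag{10}$$
Deleting the edge $ab$ leaves an interval graph, which is chordal. After multiplication by $h$, all fixed squared distances are integers of magnitude $O(m^8)$.

To verify Slater's condition, choose matrices $Q_t^-,Q_t^0,Q_t^+,R_t$ with mutually orthogonal ranges, the first three having the Gram matrices in (9). Set
$$S_t:=Q_t^++Q_t^0+Q_{t+1}^-+Q_{t+1}^0+R_t,$$
omitting undefined terms. Then (9) holds provided that $R_t^TR_t$ makes up the remainder of $\nu_tG_t$. This remainder is at least $(M^2-4M)G_t-2I\succ0$. Choose $a,b$ in a further orthogonal plane. All the vectors are then linearly independent.

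Thus (a)–(c) hold. The Gram matrix of any two consecutive layers is prescribed, so Lemma 4.2 applies to every realization.

### 4.3. Correctness of the reduction.

**Lemma 4.3.** *If a realization of* (9)–(10) *has a nonzero self-stress, then* (7) *holds.*

*Proof.* Let $W$ be the plane given by Lemma 4.2. It contains $a$, $b$, and nonzero vectors $x_t=S_tu_t$. Scale them so that $u_t^TG_tu_t=1$. Then $\|x_t\|^2=\nu_t$ and $\|u_t\|^2\le2$.

Fix $t\ge1$. By (9),
$$x_{t-1}=(Q_t^-+Q_t^0)u_{t-1}+r,\qquad x_t=(Q_t^++Q_t^0)u_t+r',$$
where $r,r'$ are orthogonal to the range of $Q_t$ and
$$\|r\|^2=c_t-\|u_{t-1}\|^2,\qquad\|r'\|^2=c_t-\|u_t\|^2.$$
The plane $W$ meets the range of $Q_t$ nontrivially, so its projection onto the orthogonal complement has dimension at most one. Hence $r$ and $r'$ are parallel. Choosing the signs of $u_1,\dots,u_m$ in turn, we may assume that they point the same way for each $t$. Then
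$$\langle x_{t-1},x_t\rangle=\langle u_{t-1},u_t\rangle+\|r\|\|r'\|.$$
The right-hand side is the inner product of $(u_{t-1},\|r\|)$ and $(u_t,\|r'\|)$, both of which have squared norm $c_t$. Therefore
$$c_t-4\le\langle x_{t-1},x_t\rangle\le c_t,\tag{11}$$
and equality on the right implies $u_{t-1}=u_t$.

Let $\varphi_t$ be the angle between $x_{t-1}$ and $x_t$. By (11), $\gamma_t\le\varphi_t<\pi/2$ and
$$(\varphi_t-\gamma_t)\sin\gamma_t\le\cos\gamma_t-\cos\varphi_t\le4M^{-2}.$$
With (8), this gives
$$\gamma_t\le\varphi_t\le\gamma_t+4M^{-3/2}.\tag{12}$$

In the plane $W$ we have $a\perp x_0$ and $b\perp x_m$, and the angle between $a$ and $b$ is $\gamma$. Hence there are signs $\epsilon_t$ with
$$\sum_t\epsilon_t\varphi_t\equiv\gamma\pmod\pi.$$
By (8) and (12), $\sum_t\varphi_t+\gamma<1$, so this congruence is an equality. If some $\epsilon_t$ were negative, the sum would be at most
$$\gamma+4mM^{-3/2}-2M^{-1/2}<\gamma.$$
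So all signs are positive, and (12) forces $\varphi_t=\gamma_t$ for every $t$. Equality then holds on the right of (11), whence $u_0=\dots=u_m=:u$. The equations $u^TG_tu=1$ for $t=0,\dots,m$ give (7). □

**Lemma 4.4.** *If* (7) *holds, then some realization of* (9)–(10) *has a nonzero self-stress.*

*Proof.* Let $u$ solve (7), so that $u^TG_tu=1$ for all $t$. We first realize the three layers $S_{t-1},Q_t,S_t$ for a single $t$.

Choose $Q_t$ as in (9). Choose $R,R'$ with ranges orthogonal to that of $Q_t$ and with
$$R^TR=c_tG_{t-1}-I\succ0,\qquad R'^TR'=c_tG_t-I\succ0.$$
Both $Ru$ and $R'u$ have squared norm $c_t-1$. After an orthogonal transformation of $R'$ within the complement of the range of $Q_t$, we may assume $Ru=R'u$. The matrices
$$S_{t-1}:=Q_t^-+Q_t^0+R,\qquad S_t:=Q_t^++Q_t^0+R'$$
satisfy (9).

The vectors $x:=S_{t-1}u$ and $x':=S_tu$ have the same Gram matrix as $z_{t-1},z_t$. Identify their span with $W:=\mathbb R^2$ so that $x=z_{t-1}$ and $x'=z_t$. This plane contains the nonzero vector $x-x'=Q_t^-u-Q_t^+u$, which lies in the range of $Q_t$. The last identity and (9) give $S_{t-1}^Tx'=c_tG_{t-1}u$ and $S_t^Tx=c_tG_tu$. Consequently,
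$$S_j^Tz=\langle z_j,z\rangle\,G_ju\qquad\text{for all }z\in W,\quad j\in\{t-1,t\}.\tag{13}$$

By (13), the columns of $S_t$ together with a basis of $W$ have the same Gram matrix in the constructions for $t$ and for $t+1$. We can therefore glue the constructions successively, by orthogonal maps of a sufficiently large space. The result realizes (9) and has one plane $W$ that meets the range of every $S_t$ and $Q_t$ nontrivially.

Let $a$ and $b$ be the images of $z_0$ and $z_m$ under a quarter turn of $W$. Then (10) follows from (13), and Lemma 4.2 supplies the self-stress. □

*Proof of Theorem* 4.1. A degenerate feasible point exists if and only if there are points in $\mathbb R^n$ and weights satisfying the distance equations, (6), and $\sum\omega_{ij}^2=1$. This condition is in ∃ℝ. Lemmas 4.3 and 4.4 reduce (7) to it in polynomial time, using only instances with properties (a)–(c). □

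The absence of a nonzero $\Omega$ with $\Omega P^T=0$ says that the constraint gradients with respect to the factor $P$ are linearly independent. Independence at all feasible factors is the usual regularity hypothesis for the Burer–Monteiro method [4]. Theorem 4.1 shows that verifying it for square factors is also ∀ℝ-complete.

## 5. Quadratic convergence for arbitrary constraints.

In this section $\mathcal V$ is *any* subspace of $\mathcal S^n$ that contains the diagonal matrices. Thus (1) may carry arbitrary linear equations, of which fixed distances are a special case. Apart from the interpretation (6), section 2 applies without change.

### 5.1. The perturbation and the algorithm.

Let $\bar D\in\mathcal S^n_h$ be any data for which (1) has a feasible point $\bar X$. Scale so that $\|\bar D-\bar X\|\le1$. For $0<\sigma\le1$, define $D\in\mathcal S^n_h$ by
$$D_{ij}:=\bar D_{ij}+\sigma+\xi_{ij},\qquad i<j,\tag{14}$$
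where the $\xi_{ij}$ are independent and uniform on $[-\sigma/(2n),\ \sigma/(2n)]$. So $D$ is uniform on a cube $\mathcal Q$ of side $\tau:=\sigma/n$ and dimension $N:=n(n-1)/2$. The constant $\sigma$ keeps the problem feasible, which noise alone need not do.

**Algorithm 5.1.** Safeguarded Newton method.

Step 1. *Set $y^0:=0$ and $k:=0$.*

Step 2. *Choose $V_k\in\partial F(y^k)$. Form the candidate $y^k-F(y^k)$ and, if $V_k$ is nonsingular, the candidate $y^k-V_k^{-1}F(y^k)$.*

Step 3. *Let $y^{k+1}$ be a candidate with the least value of $\theta$. Increase $k$ by one and go to Step* 2.

**Theorem 5.2.** *Let $\mathcal V$, $\bar D$, and $\sigma$ be as above, let $0<\delta<1$, and put*
$$s:=\frac{\sigma\delta}{2n^4},\qquad\kappa:=\frac{4n^5}{\sigma^2\delta},\qquad\rho:=\frac{s}{4\kappa}=\frac{\sigma^3\delta^2}{32n^9}.$$
*With probability at least $1-\delta$, problem* (1) *with the data* (14) *has the following properties.*

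(a) *Its solution $X^\ast$ is constraint nondegenerate, the dual solution $y^\ast$ is unique, and $Y^\ast:=D+y^\ast$ satisfies*
$$\operatorname{gap}(Y^\ast)\ge s,\qquad\kappa^{-1}I\preceq V(Y^\ast)\preceq I.$$

(b) *If $\|y-y^\ast\|\le\rho$, then the Newton step* (3) *from $y$ is defined, and its result $y^+$ satisfies*
$$\|y^+-y^\ast\|\le\|y-y^\ast\|^2/(2\rho).$$

(c) *For every $0<\varepsilon\le1/2$, Algorithm* 5.1 *satisfies $\|\Pi(D+y^k)-X^\ast\|\le\varepsilon$ whenever*
$$k\ge\frac{288\,\kappa^2}{\sigma^2\rho^2}+3+\log_2\log_2(1/\varepsilon).$$

The bound on the gap is a quantitative form of strict complementarity. It plays the role that the estimates of Spielman and Teng [17] play in linear programming.

We begin by bounding the multipliers. For $D\in\mathcal Q$, the matrix $\hat X:=\bar X+D-\bar D$ satisfies $\mathcal P(\hat X)=\mathcal P(D)$. The noise matrix has operator norm at most $\sigma/2$, so $J\hat XJ\preceq-(\sigma/2)J$. We may therefore use $X=\hat X+(\sigma/2)y/\|y\|$ in (2), which gives $\theta(y)\ge\sigma\|y\|/2-9/8$. Since $\theta(0)\le0$, a minimizer exists and
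$$\theta(y)\le\theta(0)\quad\Longrightarrow\quad\|y\|\le R:=3/\sigma.\tag{15}$$

Next we express the data in terms of the solution. Define $\Phi:\mathcal S^n\to\mathcal S^n$ by
$$\Phi(Y):=\mathcal P\Pi(Y)+(I-\mathcal P)Y=Y-\mathcal P\big((JYJ)_+\big).$$
For any $D\in\mathcal S^n$, we have $\Phi(Y)=D$ if and only if $y=Y-D$ lies in $\mathcal V$ and minimizes (2). If $\operatorname{gap}(Y)>0$, then with respect to $\mathcal V\oplus\mathcal V^\perp$,
$$\Phi'(Y)=\begin{bmatrix}V(Y)&\ast\\0&I\end{bmatrix},\qquad\det\Phi'(Y)=\det V(Y).\tag{16}$$

Let $\mathcal R$ be the open set where $\operatorname{gap}(Y)>0$ and $V(Y)\succ0$, and let $\mathcal U:=\Phi(\mathcal R)$. By the convexity of $\theta$, each $Y\in\mathcal R$ is the only preimage of $\Phi(Y)$. So $\Phi:\mathcal R\to\mathcal U$ is a diffeomorphism. We write $Y(D)$ for its inverse.

The set $\Phi(\mathcal S^n)\setminus\mathcal U$ has measure zero. Indeed, the matrices of zero gap form a null set and $\Phi$ is Lipschitz, while the remaining values are covered by Sard's theorem.

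The diagonal of $D$ is not perturbed, so we need to pass to $\mathcal S^n_h$. Let $\mathcal L:=\{xe^T+ex^T: x\in\mathbb R^n\}$. Then $\mathcal S^n=\mathcal S^n_h\oplus\mathcal L$, and the projection onto $\mathcal S^n_h$ along $\mathcal L$ is
$$\mathcal H(A)_{ij}=A_{ij}-(A_{ii}+A_{jj})/2.$$
Since $J\mathcal LJ=0$, the map $\Phi$ commutes with translations by $\mathcal L$. The sets $\mathcal R$, $\mathcal U$, and $\Phi(\mathcal S^n)$ are invariant under these translations. As $\mathcal Q\subset\Phi(\mathcal S^n)$, Fubini's theorem shows that almost every $D\in\mathcal Q$ belongs to $\mathcal U$.

### 5.2. The eigenvalue gap.

**Lemma 5.3.** *For every $s>0$, we have $\operatorname{Prob}\{\operatorname{gap}(Y(D))\le s\}\le n^4s/\sigma$.*

*Proof.* For $Y$ of positive gap, let $E_+$ and $E_-$ be the projectors onto the positive and negative eigenspaces of $JYJ$. Define
$$T(Y):=Y+s(E_+-E_-).$$
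This map keeps the eigenvectors $v_i$ and moves each $\lambda_i$ away from zero by $s$. It is smooth and injective, and $\operatorname{gap}(T(Y))>s$.

The derivative $T'(Y)$ is diagonal in the same basis as $\Pi'(Y)$. Its eigenvalues are 1, except that each pair with $\lambda_i>0>\lambda_j$ contributes
$$k_{ij}:=\frac{\lambda_i+|\lambda_j|+2s}{\lambda_i+|\lambda_j|}\ge1.$$
Only these pairs change their weight in (5) when $Y$ is replaced by $T(Y)$. The new weight is
$$\frac{|\lambda_j|+s}{\lambda_i+|\lambda_j|+2s}\ge\frac{w_{ij}}{k_{ij}}.$$

By the Cauchy–Binet formula, $\det V(Y)$ is a polynomial in the weights $w_{ij}$, $i\le j$, of degree at most one in each. Its coefficients are nonnegative and depend only on $\mathcal V$ and the eigenvectors. Each monomial therefore loses at most the factor $\prod k_{ij}=\det T'(Y)$. This proves
$$\det V(T(Y))\,\det T'(Y)\ge\det V(Y).\tag{17}$$

In particular, $T(\mathcal R)\subseteq\mathcal R$. By (16) and (17), the map $\Psi:=\Phi\circ T\circ\Phi^{-1}$ is a smooth injection of $\mathcal U$ into itself with Jacobian determinant at least one. It commutes with translations by $\mathcal L$. Hence $\Psi_h:=\mathcal H\circ\Psi$ is an injection of $\mathcal U\cap\mathcal S^n_h$ into itself with the same Jacobian determinant. Every $D$ in its image has $\operatorname{gap}(Y(D))>s$.

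It remains to see that $\Psi_h$ moves points only slightly. We have
$$\Psi_h(D)-D=s\big((I-\mathcal P)E_+-\mathcal H(E_-)\big).$$
The matrix $(I-\mathcal P)E_+$ has zero diagonal and norm at most $\sqrt n$, so its entries are at most $\sqrt{n/2}$ in magnitude. The entries of $\mathcal H(E_-)$ are at most 1 in magnitude. Thus each coordinate moves by at most $ns$.

We may assume $2ns<\tau$, since the claim is otherwise trivial. Then $\Psi_h$ maps almost all of the concentric cube of side $\tau-2ns$ into $\mathcal Q$, and it does not decrease volume. Therefore
$$\operatorname{Prob}\{\operatorname{gap}(Y(D))>s\}\ge(1-2ns/\tau)^N\ge1-n^4s/\sigma.\qquad\square$$

### 5.3. The inverse of the Newton matrix.

The next proof averages the derivative of a monotone map over a cube. This device is used for Hessians of convex functions in [10].

**Lemma 5.4.** *With probability at least $1-\delta/2$, we have $\|V(Y(D))^{-1}\|_2\le\kappa$.*

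*Proof.* Split $\mathcal V$ into the diagonal matrices and $\mathcal V_0:=\mathcal V\cap\mathcal S^n_h$. Fix $H\in\mathcal V_0$ with $\|H\|=1$, and put $g(D):=\langle H,Y(D)\rangle$ on $\mathcal Q\cap\mathcal U$. By (16), the derivative of $g$ in the direction $H$ is $\langle H,V^{-1}H\rangle$.

If $D-D'$ is a multiple of $H$, then $Y:=Y(D)$ and $Y':=Y(D')$ differ by an element of $\mathcal V$. Hence
$$\langle Y-Y',D-D'\rangle=\langle Y-Y',\Pi(Y)-\Pi(Y')\rangle\ge0.$$
So $g$ is nondecreasing on lines in the direction $H$. By (15), its oscillation is at most $n\tau+2R\le7/\sigma$. This also bounds the integral of its derivative along each such line.

Now integrate over the facets through which the lines enter $\mathcal Q$. The facet of coordinate $ij$ has area $\tau^{N-1}$ and carries the factor $|H_{ij}|$. Since $\sum_{i<j}|H_{ij}|\le n/2$, we obtain
$$\mathbb E\,\langle H,V^{-1}H\rangle\le\frac7\sigma\cdot\frac{n}{2\tau}=\frac{7n^2}{2\sigma^2}.$$
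Let $B$ be the $\mathcal V_0$ block of $V^{-1}$. Sum over an orthonormal basis of $\mathcal V_0$ and apply Markov's inequality. With probability at least $1-\delta/2$,
$$\|B\|_2\le\operatorname{trace}B\le\frac{7n^3(n-1)}{2\sigma^2\delta}.\tag{18}$$

Write $V=\begin{bmatrix}A&C\\C^T&\ast\end{bmatrix}$, where $A$ acts on the diagonal matrices. For diagonal $H$, formula (5) gives $\langle H,VH\rangle\ge\|Hv_n\|^2=\|H\|^2/n$. Hence $A\succeq I/n$. From $0\prec V\preceq I$ we get $C^TA^{-1}C\preceq I$, and so $\|A^{-1}C\|_2^2\le n$. Finally,
$$V^{-1}=\begin{bmatrix}A^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}-A^{-1}C\\I\end{bmatrix}B\begin{bmatrix}-A^{-1}C\\I\end{bmatrix}^T.$$
Thus $\|V^{-1}\|_2\le n+(n+1)\|B\|_2$, which is at most $\kappa$ under (18). □

### 5.4. Convergence.

*Proof of Theorem* 5.2. (a) By Lemmas 5.3 and 5.4, with probability at least $1-\delta$ we have $D\in\mathcal U$ and both bounds hold. The dual solution is then unique. A self-stress of $X^\ast$ has its range in the positive eigenspace of $JY^\ast J$. By (5), it lies in the kernel of $V(Y^\ast)$ and is therefore zero. Lemma 2.1 gives nondegeneracy.

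(b) Let $W$ be a symmetric operator on $e^\perp$ whose eigenvalues have magnitude at least $\eta>0$. Let $L_H$ and $L_{HK}$ be the first and second derivatives of $W\mapsto|W|$. The divided difference formula gives $\|L_H\|\le\|H\|$. Differentiating $|W|^2=W^2$ twice gives
$$|W|L_{HK}+L_{HK}|W|=HK+KH-L_HL_K-L_KL_H.$$
Hence $\|L_{HK}\|\le2\|H\|\|K\|/\eta$.

The gap of $D+y$ is at least $s/2$ when $\|y-y^\ast\|\le s/2$. Since $W_+=(W+|W|)/2$, it follows from (4) that $F'$ is $(2/s)$-Lipschitz on that ball. On the smaller ball of radius $\rho$, we therefore have $F'(y)\succeq I/(2\kappa)$. Taylor's formula now yields
$$\|y^+-y^\ast\|\le2\kappa\,\|F'(y)(y-y^\ast)-F(y)\|\le\frac{2\kappa}{s}\|y-y^\ast\|^2=\frac{\|y-y^\ast\|^2}{2\rho}.$$

(c) Put $\Delta(y):=\theta(y)-\theta(y^\ast)$ and $\Delta_k:=\Delta(y^k)$. The gradient candidate lowers $\theta$ by at least $\|F(y^k)\|^2/2$. By (15) and convexity, $\Delta_k\le2R\|F(y^k)\|$. Hence $\Delta_{k+1}\le\Delta_k-\Delta_k^2/(8R^2)$, which implies
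$$\Delta_k\le8R^2/k,\qquad k\ge1.\tag{19}$$

On the ball of radius $\rho$ around $y^\ast$,
$$\frac{\|y-y^\ast\|^2}{4\kappa}\le\Delta(y)\le\frac{\|y-y^\ast\|^2}{2}.\tag{20}$$
Outside that ball, convexity gives $\Delta(y)>\rho^2/(4\kappa)$.

Let $C_0:=2\kappa^2/\rho^2$. If $C_0\Delta_k\le1/2$, then $y^k$ lies in the ball. The point $y^{k+1}$ is at least as good as the Newton candidate, so (b) and (20) give
$$C_0\Delta_{k+1}\le(C_0\Delta_k)^2.$$
By (19), the condition $C_0\Delta_k\le1/2$ holds at $k_0:=\lceil16R^2C_0\rceil=\lceil288\kappa^2/(\sigma^2\rho^2)\rceil$. For $k=k_0+j$, it follows that
$$\|\Pi(D+y^k)-X^\ast\|^2\le\|y^k-y^\ast\|^2\le4\kappa\Delta_k\le C_0\Delta_k\le2^{-2^j}.$$
This is at most $\varepsilon^2$ once $j\ge1+\log_2\log_2(1/\varepsilon)$. □

## 6. Conclusion and future research.

Under Slater's condition, fixed distances on a chordal pattern are always nondegenerate. With one further edge, recognizing the nondegenerate systems is ∀ℝ-complete. Nevertheless, after the perturbation (14), Newton's method converges quadratically with polynomial constants, with high probability, for every feasible system of linear equations.

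Two limits should be noted. Theorem 5.2 concerns the perturbed problem, and it does not bound the distance between its solution and the unperturbed one. Its exponents are also far too large to explain the small iteration counts reported in [12].

The instances in Theorem 4.1 contain large affinely independent cliques. We do not know whether ∀ℝ-hardness persists for patterns of bounded degree, or for nongeneric distances measured in $\mathbb R^3$.
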